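# Near-unanimous Frequent-voting Screening for Data of Different Types or Different Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frequent-voting screening keeps a predictor when a test of independence rejects on enough sub-samples. The existing theory covers predictors of fixed dimension, and it excludes false selections only when the sub-sampling ratio vanishes. We study the unbiased distance covariance with a fixed ratio $c_0$ and the frequency threshold $1-p^{-b}$, where $p$ is the number of predictors. For $b>c_0/(1-c_0)$, the active set is recovered exactly under dimension-free moment and signal conditions, provided that $\log p$ grows more slowly than a power of the sample size $n$ determined by the moments. The bound on $b$ cannot be lowered. When $\log p\le n^{1/3}$, a single tuning attains the minimax signal rate for groups of conditionally independent binary markers of every size and weighting. In the same range, a scalar example shows recovery of a signal that is weaker, by a factor of order $\log p$, than what ranking by distance correlation requires.

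*Key words and phrases:* Distance covariance; Reverse hypercontractivity; Stability selection; Sure screening; Variable selection

## 1. Introduction

A study of a psychiatric disorder may record several clinical scores, a vector of spectral summaries for each brain region, and a group of markers for each gene pathway. Each block is to be kept or dropped as a whole. The blocks differ in type, and their dimensions may range from one to more than the sample size. A screening rule for such data should not need separate tuning for each block, and its guarantee should hold uniformly in the dimension.

Marginal screening (Fan and Lv, 2008) extends to such blocks through measures of dependence (Li et al., 2012; Pan et al., 2019). Since estimated measures are hard to compare across types, Moon and Chen (2023) proposed to count instead how often a test of independence rejects on sub-samples of size $m=c_0n^\gamma$. They assume a sub-Gaussian estimator, which they justify for variables of fixed dimension, and a signal of at least $c_1n^{-\kappa}$ with $\kappa<1/2$. Their Theorem 1 retains all $p^*$ active predictors if $\gamma>2\kappa$ and $\log p^*=o(n^{(\gamma-2\kappa)\vee(1-\gamma)})$. Their Theorem 2 discards all inactive predictors if $\gamma<1$ and $\log(p-p^*)=o(n^{1-\gamma})$.

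These results pull in opposite directions. The first is strongest at $\gamma=1$, and the numerical work of Moon and Chen uses $m=0.8n$, but the second does not apply there. General bounds for bagged selection have the same limitation (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013; Qian et al., 2024; Sun and Melikechi, 2026). Without shape assumptions on the vote, they stay bounded away from zero when $m/n$ and the test level $\alpha$ are fixed. This is unavoidable for a general test. If a test rejects when all observations lie in a set of probability $\alpha^{1/m}$, its vote is unanimous with probability $\alpha^{n/m}$.

We remove this conflict for the distance covariance by letting the frequency threshold $\theta$ tend to one. Under a moment condition, and when $\log\{1/(1-\theta)\}$ is large but below a power of $m$, an inactive predictor is selected with probability at most about $(1-\theta)^{(n-m)/m}$. This holds for any nonnegative critical value. We combine it with a sharper, dimension-free sure screening theorem to obtain exact recovery at a fixed ratio. Under the conditions of Theorem 3, a squared distance covariance of order
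$$\big(s_k\sqrt{\log p}+\nu_k\log p\big)/n$$
suffices when $\log p$ is below a suitable power of $n$. Here $s_k$ is the null scale of the statistic, and $\nu_k$ is the noise variance in the direction of the signal. The procedure estimates neither. For bounded variables and a fixed $\theta$, the same sure screening theorem also covers every $\kappa<1$ and $\log p^*=o(n^{1-\kappa})$.

Several ingredients have a history. Unanimity over sub-samples goes back to Hartigan (1969), and Bach (2008) used it with bootstrap samples for the Lasso. Our main tool is a variant of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Nair and Wang (2017) studied for binary erasures and Liu et al. (2020) applied to testing. The restriction to functions with controlled increments is in the spirit of Bobkov and Ledoux (1997). Rates of the form $\sqrt{d\log p}+\log p$ are familiar for Gaussian groups of size $d$ (Baraud, 2002; Lounici et al., 2011), and Blanchard and Fermanian (2021) treat mean testing with unknown covariance. For bounded kernels, Kim and Schrab (2023) give the squared separation $\log(1/\alpha)/n$ for permutation tests. Power in directions of low variance is usually gained by explicit spectral regularization (Balasubramanian et al., 2021; Hagrass et al., 2024). Our contribution is the error bound for near-unanimous votes, and the proof that voting alone adapts both to the dimension and to the direction of the signal.

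Section 2 states the method and its properties. Section 3 works out three examples, with lower bounds, and Section 4 discusses limitations. All proofs are in the appendix.

## 2. Near-unanimous frequent-voting screening method

We observe $n$ independent copies of $(X_1,\ldots,X_p,Y)$, whose law may change with $n$. The predictors may depend on each other in any way. Let $\mathcal I$ index the predictors that are independent of $Y$, let $\mathcal A$ index the others, and put $p^*=|\mathcal A|$.

Each $X_k$ takes values in a separable metric space whose distance $d_k$ is of negative type (Lyons, 2013). That is, $|\phi_k(x)-\phi_k(x')|^2=2d_k(x,x')$ for a map $\phi_k$ into a separable Hilbert space. Euclidean, $\ell_1$ and discrete distances are examples. The index $0$ refers to $Y$. We assume that no variable is constant and that all distances have finite second moments. We write $\|\xi\|_u=(E|\xi|^u)^{1/u}$, and $C,c$ denote positive constants that may change from line to line.

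For an independent copy $(X_k',Y')$ of $(X_k,Y)$, let
$$a_k=\langle\phi_k(X_k)-E\phi_k(X_k),\ \phi_k(X_k')-E\phi_k(X_k)\rangle ,$$
and define $a_0$ likewise from $Y,Y'$. These are the doubly centered distances with the sign reversed. Put
$$\rho_k=E(a_ka_0),\qquad s_k=\|a_k\|_2\|a_0\|_2 .$$
Then $\rho_k$ and $\rho_k/s_k$ are the squared distance covariance and correlation (Székely et al., 2007). For two observations $i\ne j$, define
$$W_{ij}=\tfrac12\{\phi_k(X_{ki})-\phi_k(X_{kj})\}\otimes\{\phi_0(Y_i)-\phi_0(Y_j)\}.$$
Let $\mu_k$ and $\Sigma_k$ be the mean and covariance operator of $W_{ij}$, so that $\rho_k=|\mu_k|^2$.

On a sub-sample of size $m\ge4$, let $\hat\rho_{k;m}$ be the average of $\langle W_{ij},W_{i'j'}\rangle$ over disjoint pairs $\{i,j\}$ and $\{i',j'\}$. This is the unbiased estimator of Székely and Rizzo (2014), and it is computed from distances alone. The sub-sample votes for $k$ if $m\hat\rho_{k;m}>\tau_k$. With $V^k_{n;m}$ the proportion of all sub-samples of size $m$ that vote for $k$, the selected set is
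$$\hat{\mathcal A}_n=\{k:V^k_{n;m}>\theta\},\qquad \delta=1-\theta\in(0,1).$$

**Remark 1.** The limiting null law of $m\hat\rho_{k;m}$ has mean zero and variance $2s_k^2$. The positive part of its upper $\alpha$-quantile therefore lies in $[0,s_k\sqrt{2/\alpha}]$, and it is an admissible $\tau_k$ below. So is $\tau_k=0$, which needs no calibration. Critical values are nonrandom unless we say otherwise.

Let $\lambda_{k1}\ge\lambda_{k2}\ge\cdots$ be the eigenvalues of $\Sigma_k$. For $\rho_k>0$, define
$$\Lambda_k(u)=\sup\Big\{\sum_iv_i\lambda_{ki}:0\le v_i\le1,\ \sum_iv_i^2\le u\Big\},\qquad \nu_k=\frac{\langle\mu_k,\Sigma_k\mu_k\rangle}{\rho_k},$$
and $M_k(u)=\|\langle W_{12}-\mu_k,W_{34}-\mu_k\rangle\|_u$. Since $M_k(2)^2=\operatorname{tr}\Sigma_k^2$, the Cauchy–Schwarz inequality and (A.4) below give
$$\Lambda_k(u)\le\min\{\operatorname{tr}\Sigma_k,\sqrt u\,M_k(2)\},\qquad M_k(u)\le16\|a_k\|_{2u}\|a_0\|_{2u}.\tag{2.1}$$

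We use two moment assumptions, with constants that do not depend on $n$ or $k$. Neither refers to the dimension.

(B1) For some $q>2$ and all $k\in\mathcal I$, $\ \|a_k\|_q\|a_0\|_q\le Ks_k$.

(B2) For some $\zeta\ge0$, all $u\ge2$ and all $k\in\mathcal A$, $\ \|a_k\|_u\|a_0\|_u\le Ku^\zeta s_k$.

Our first result holds in finite samples and needs neither assumption.

**Theorem 1.** *(Sure screening property) Let $\rho_k>0$ and $\tau_k\le m\rho_k/2$. For an even integer $u$ with $2\le u\le m/4$, put*
$$\Delta_k(u)=\Lambda_k(u)+u\nu_k+u^{3/2}m^{1/u-1/2}M_k(u).$$
*Then, for a numerical constant $C$,*
$$\pi_k:=P(m\hat\rho_{k;m}\le\tau_k)\le\Big\{\frac{C\Delta_k(u)}{m\rho_k}\Big\}^{u/2},\tag{2.2}$$
$$P(k\notin\hat{\mathcal A}_n)\le\min\Big\{\frac{\pi_k}{\delta},\ \Big(\frac{e\pi_k}{\delta}\Big)^{\delta\lfloor n/m\rfloor}\Big\}.\tag{2.3}$$

**Corollary 1.** *Suppose that the distances and critical values are uniformly bounded and that $\theta$ is fixed. Let $\min_{k\in\mathcal A}\rho_k\ge c_1n^{-\kappa}$ with $0<\kappa<1$, and let $m=\lfloor c_0n^\gamma\rfloor\le n$ with $\gamma\in(\kappa,1]$. If $\log p^*=o(n^{1-\kappa})$, then $P(\mathcal A\subset\hat{\mathcal A}_n)\to1$. The same holds for the biased estimator of Székely et al. (2007).*

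**Remark 2.** For the distance covariance of bounded variables, Corollary 1 widens the ranges of $\kappa$, $\gamma$ and $p^*$ in Theorem 1 of Moon and Chen (2023). Inequality (2.3) is standard (Hoeffding, 1963; Qian et al., 2024), and the substance is in (2.2). There $u$ multiplies $\nu_k$, which can be much smaller than $\lambda_{k1}$. As for Gaussian quadratic forms (Laurent and Massart, 2000), the lower tail is lighter than the upper tail.

We turn to inactive predictors. The next inequality holds for any test. It replaces the level by the probability that a sample with $R$ extra observations contains no voting sub-sample.

**Proposition 1.** *Let $V_{n;m}$ be the proportion of votes cast by any symmetric $\{0,1\}$-valued function of $m$ out of $n$ i.i.d. observations. Let $R\ge0$ be an integer and $0<\epsilon<1/2$. Suppose that*
$$\beta=P(V_{m+R;m}=0)>0,\qquad r=\frac{(1-2\epsilon)n}{m+R}-1>0 .$$
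*Then, for every $\delta\ge e^{-\epsilon R}$,*
$$P(V_{n;m}\ge1-\delta)\le\{2\delta(2/\beta)^{1/\epsilon}\}^{r}.$$

For the distance covariance, $\beta$ stays bounded away from zero while $R$ grows like a power of $m$. This gives the following bound.

**Theorem 2.** *Assume (B1), and fix $c_0,\epsilon\in(0,1)$. There are $L_0,c>0$, depending only on $(c_0,\epsilon,q,K)$, such that the following holds. If $m\le c_0n$ and $L_0\le\log(1/\delta)\le c\,m^{(q-2)/(2q-2)}$, then for all $k\in\mathcal I$ and all nonnegative critical values, random or not,*
$$P(k\in\hat{\mathcal A}_n)\le\delta^{(1-\epsilon)(n-m)/m}.$$

Theorems 1 and 2 together give the main result. From now on, $t=\log p$.

**Theorem 3.** *(Exact recovery at a fixed ratio) Assume (B1)–(B2) and $0\le\tau_k\le Ks_k$. Fix $c_0\in(0,1)$ and $b>c_0/(1-c_0)$, and take*
$$m=\lfloor c_0n\rfloor,\qquad\theta=1-p^{-b}.$$
*Suppose that $p\to\infty$ and $t=o(n^{(q-2)/(2q-2)})$. There is a constant $C_0=C_0(c_0,b,K,\zeta)$ such that, if*
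$$n\rho_k\ge C_0\big\{\Lambda_k(t)+t\nu_k+s_k(1+t^{\zeta+3/2}n^{-1/2})\big\}\quad\text{for all }k\in\mathcal A,\tag{2.4}$$
*then $P(\hat{\mathcal A}_n=\mathcal A)\to1$.*

**Remark 3.** By (2.1), condition (2.4) follows from either of the simpler conditions
$$n\rho_k\ge C(s_k\sqrt t+t\nu_k)\quad\text{if } t\le n^{1/(2\zeta+2)},\tag{2.5}$$
$$n\rho_k\ge C(\operatorname{tr}\Sigma_k+s_k+t\nu_k)\quad\text{if } t\le n^{1/(2\zeta+3)}.\tag{2.6}$$
Under (2.5), a squared distance correlation of order $\sqrt{\log p}/n$ suffices whenever $\nu_k\le s_k/\sqrt t$. Under (2.6), the number of predictors enters only through $t\nu_k$.

### 2.1 Selection of the frequency threshold θ

The restriction on $b$ in Theorem 3 is sharp.

**Theorem 4.** *Let $X_1,\ldots,X_p,Y$ be independent and uniform on $\{-1,1\}$, and let the critical values be uniformly bounded. Suppose that $m=\lfloor c_0n\rfloor$ with $c_0\in(0,1)$, that $p\to\infty$, and that $t=o(n)$. If $1-\theta\ge p^{-b}$ for a fixed $b<c_0/(1-c_0)$, then $P(\hat{\mathcal A}_n\ne\emptyset)\to1$.*

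In particular, no fixed threshold excludes false selections at a fixed ratio.

It is not necessary to visit every sub-sample. Draw $B=\lceil2p^b\log p\rceil$ of them independently, and keep the predictors that receive all $B$ votes. The proof of Theorem 3 shows that its conclusion also holds for this rule. With $c_0=1/5$, for instance, any $b>1/4$ will do.

## 3. Examples

In this section, $m$ and $\theta$ are as in Theorem 3, $\tau_k=0$ and $p\to\infty$. Constants may depend on $c_0$ and $b$.

**Example 1** (Gaussian vectors). Let $X_k$ be Gaussian, with any dimension and any nonzero covariance matrix, and use the Euclidean distance. The appendix shows that
$$\|a_k\|_u\le Cu\|a_k\|_2,\qquad u\ge2,\tag{3.1}$$
for a numerical constant $C$. If $Y$ is also a Gaussian vector, then (B1) holds for every $q$ and (B2) holds with $\zeta=2$. If $Y$ is bounded with a fixed law, one may take $\zeta=1$. Only the marginal laws are restricted.

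**Example 2** (Groups of markers). Let $Y$ be uniform on $\{-1,1\}$. Let $X_k\in\{-1,1\}^{D_k}$, with distance $d_k(x,x')=\sum_jw_{kj}|x_j-x_j'|$ for positive weights $w_{kj}$. Given $Y$, all markers are independent, with $E(X_{kj}\mid Y)=Y\eta_{kj}$. Put
$$\psi_k=\frac1n\Big\{\Big(t\sum_jw_{kj}^2\Big)^{1/2}+t\max_jw_{kj}\Big\}.$$

**Theorem 5.** *In Example 2, let $t\le n^{1/3}$.*

*(i) There is a constant $C$, free of the sizes and weights, such that $P(\hat{\mathcal A}_n=\mathcal A)\to1$ whenever $\rho_k\ge C\psi_k$ for all $k\in\mathcal A$.*

*(ii) Let all predictors share one weight vector, which is arbitrary. For every procedure $\tilde{\mathcal A}$, there is a model with a single active predictor and $\rho_k=\psi_k/4$ under which $P(\mathcal A\subset\tilde{\mathcal A},\,|\tilde{\mathcal A}|\le\sqrt p)\le p^{-1/12}$.*

Thus one tuning is rate optimal for every size and weighting. With equal weights, the required squared distance correlation falls from order $\log p/n$ for a single marker to order $\sqrt{\log p}/n$ for $D_k\ge\log p$.

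**Example 3** (Oscillating dependence). Let $Y$ be uniform on $\{-1,1\}$, and let the $X_k\in[0,1]$ be independent given $Y$. Use the Euclidean distance. One predictor has conditional density $1+Y\eta\cos(\pi jx)$, and the others are uniform. The integer $j\ge1$ and the amplitude $\eta\in(0,1]$ may depend on $n$. The active predictor has $\rho=\eta^2/(\pi j)^2$.

**Theorem 6.** *In Example 3, let $t\le n^{1/3}$.*

*(i) If $n\eta^2\ge C(j^2+t)$ for a sufficiently large constant $C$, then $P(\hat{\mathcal A}_n=\mathcal A)\to1$.*

*(ii) If $n\eta^2\le t/2$, then every procedure has $P(\mathcal A\subset\tilde{\mathcal A},\,|\tilde{\mathcal A}|\le\sqrt p)\le p^{-1/8}$ for some position of the active predictor.*

*(iii) If $n\eta^2\le j^2t/8$, then with probability tending to one at least $\sqrt p$ inactive predictors outrank the active one in full-sample distance covariance or distance correlation. This holds for the biased and the unbiased estimators.*

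The vote is therefore rate optimal at all frequencies $j\le\sqrt{\log p}$ at once. For $j$ of order $\sqrt{\log p}$, it succeeds with $\rho$ of order $1/n$, whereas scale-based screening needs order $\log p/n$. The gap is a factor of order $n^{1/3}$ when $\log p=n^{1/3}$.

## 4. Discussion

A scale-based rule asks whether the estimated dependence is large. A near-unanimous vote asks whether a small proportion of sub-samples can make it disappear. Proposition 1 bounds the chance that pure noise survives this check, without reference to a null spectrum. It applies to any other test for which $\beta$ can be bounded below.

The results have limits. Theorem 3 requires $\log p$ to be below a power of $n$ smaller than $1/2$, and we do not claim that this range is the best possible. Inactive predictors need only $q>2$ moments, but (B2) asks for all moments of the active ones. The signal conditions are shown to be optimal only up to constants, and only in the models of Section 3. The number of sub-samples is polynomial in $p$, which is costly for large $c_0$. We have not studied numerical performance.

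## Appendix A: Proof

We drop the index $k$ where possible and write $z_i=(X_{ki},Y_i)$.

We use three inequalities from Giné et al. (2000), namely their Proposition 3.1, (2.16) and $(R_1)$. Let $S$ be a sum of $\ell$ i.i.d. copies of $\xi$, and let $u\ge2$ and $v\ge1$. If $\xi$ is a centered Hilbert-valued variable with covariance $\Gamma$, then
$$\|S\|_u\le C\{(\ell\operatorname{tr}\Gamma)^{1/2}+(u\ell\lambda_{\max}(\Gamma))^{1/2}+u\ell^{1/u}\|\xi\|_u\}.\tag{A.1}$$
If $\xi$ is real and centered, then
$$\|S\|_u\le C(u\ell)^{1/2}\|\xi\|_u.\tag{A.2}$$
If $\xi\ge0$, then
$$\|S\|_v\le C\{\ell E\xi+v\ell^{1/v}\|\xi\|_v\}.\tag{A.3}$$

We also use Hoeffding's representation. A U-statistic is an average, over permutations of the sample, of means of i.i.d. terms on disjoint blocks. Similarly, let $x_e$ be a Hilbert-valued symmetric function of the observations in a pair $e$, and let $U$ be the average of $\langle x_e,x_f\rangle$ over disjoint pairs among $m$ observations. Then $U$ is an average of copies of $\ell^{-2}\langle S,S'\rangle$. Here $\ell=\lfloor m/4\rfloor$, and $S,S'$ are independent sums of $\ell$ i.i.d. copies of $x_e$. In both cases, the $L_u$ norm of the average is at most that of one term.

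Let $a_{ij}$ and $a^0_{ij}$ be the kernels $a_k$ and $a_0$ evaluated at observations $i,j$. Then
$$\langle W_{12},W_{34}\rangle=\tfrac14(a_{13}+a_{24}-a_{14}-a_{23})(a^0_{13}+a^0_{24}-a^0_{14}-a^0_{23}).\tag{A.4}$$

Finally, each pair meets $2m-3$ pairs, itself included. Expand $|\sum_ex_e|^2$ and bound $\langle x_e,x_f\rangle$ by $(|x_e|^2+|x_f|^2)/2$ whenever $e$ meets $f$. With $\bar x$ the average of the $x_e$, this gives
$$U\ge|\bar x|^2-\frac Cm\binom m2^{-1}\sum_e|x_e|^2 .\tag{A.5}$$

### Proof of Theorem 1

**Lemma 1.** *Let $\xi,\xi'$ be i.i.d. and Hilbert-valued, let $u$ be even, and put $M=\|\langle\xi,\xi'\rangle\|_u$. For every vector $v$ and orthogonal projection $\Pi$,*
$$\|\langle v,\xi\rangle\|_u^2\le|v|^2M,\qquad\|\langle\Pi\xi,\Pi\xi'\rangle\|_u\le M.$$

*Proof.* If $\xi$ is bounded, put $T=E\xi^{\otimes u}$. Then $|T|^2=M^u$, $E\langle v,\xi\rangle^u=\langle v^{\otimes u},T\rangle$ and $E\langle\Pi\xi,\Pi\xi'\rangle^u=|\Pi^{\otimes u}T|^2$. Both claims follow. In general, apply this to $\xi I(|\xi|\le x)$ and use monotone convergence as $x\to\infty$. □

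Write $\tilde W_e=W_e-\mu$, $M=M_k(u)$ and $\Delta=\Delta_k(u)$. Let $\Pi$ project on the first $u$ eigenvectors of $\Sigma$, or be the identity if there are fewer. Then
$$\hat\rho_m-\rho=2\langle\mu,\bar W\rangle+U_0+U_1 .$$
Here $\bar W$ is the average of the $\tilde W_e$, and $U_0,U_1$ are the statistics $U$ built from $\Pi\tilde W_e$ and $(I-\Pi)\tilde W_e$.

Since $2\le u\le m$, we have $u^{1/2}m^{1/u-1/2}\le u^{1/u}\le2$. Consequently
$$u^2m^{2/u-1}M\le2\Delta.\tag{A.6}$$

(i) *The linear term.* By (A.1), Lemma 1 and (A.6),
$$\|\langle\mu,\bar W\rangle\|_u\le C\{(u\nu\rho/m)^{1/2}+um^{1/u-1}(\rho M)^{1/2}\}\le C(\rho\Delta/m)^{1/2}.$$

(ii) *The leading eigenvectors.* By (A.5), $U_0\ge-CG/m$, where $G$ is the average of the $|\Pi\tilde W_e|^2$. We have $EG=\sum_{i\le u}\lambda_i\le\Lambda(u)$. Applying Lemma 1 to each of the $u$ coordinates gives $\|\,|\Pi\tilde W_e|^2\|_{u/2}\le uM$. By (A.3) and (A.6),
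$$\|G\|_{u/2}\le C\{\Lambda(u)+u^2m^{2/u-1}M\}\le C\Delta .$$

(iii) *The remaining eigenvectors.* Let $\xi=(I-\Pi)\tilde W_e$ have covariance $\Gamma$, and put $\sigma^2=\operatorname{tr}\Gamma^2=\sum_{i>u}\lambda_i^2$. By Lemma 1, $\|\langle\xi,\xi'\rangle\|_u\le M$. Applying (A.1) conditionally on $S'$,
$$\|\langle S,S'\rangle\|_u\le C\{(u\ell)^{1/2}\|\Gamma^{1/2}S'\|_u+u\ell^{1/u}\|\langle\xi,S'\rangle\|_u\}.$$
The last norm is at most $C(u\ell)^{1/2}M$, by (A.2) conditionally on $\xi$. Also $|\Gamma^{1/2}\xi'|^2=E(\langle\xi,\xi'\rangle^2\mid\xi')$, so $\|\Gamma^{1/2}\xi'\|_u\le M$. A second use of (A.1) gives
$$\|\Gamma^{1/2}S'\|_u\le C\{\ell^{1/2}\sigma+(u\ell)^{1/2}\lambda_{u+1}+u\ell^{1/u}M\}.$$
It follows that
$$m\|U_1\|_u\le C\{\sqrt u\,\sigma+u\lambda_{u+1}+u^{3/2}m^{1/u-1/2}M\}.$$

Now $u\lambda_{u+1}\le\sum_{i\le u}\lambda_i\le\Lambda(u)$. If $\sigma\le\sqrt u\lambda_{u+1}$, this also bounds $\sqrt u\,\sigma$. Otherwise the choice $v_i=\sqrt u\lambda_i/\sigma$ for $i>u$, with $v_i=0$ for $i\le u$, is feasible in the definition of $\Lambda(u)$. It again gives $\sqrt u\,\sigma\le\Lambda(u)$. Hence $\|U_1\|_u\le C\Delta/m$.

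If $m\hat\rho_m\le\tau$, then one of $2|\langle\mu,\bar W\rangle|$, $CG/m$ and $|U_1|$ is at least $\rho/6$. Markov's inequality, with exponents $u$, $u/2$ and $u$ respectively, proves (2.2).

The predictor is missed exactly when $1-V\ge\delta$, and $E(1-V)=\pi_k$. This gives the first bound in (2.3). Hoeffding's representation and Jensen's inequality give, for $x>0$,
$$P(1-V\ge\delta)\le\exp\{\lfloor n/m\rfloor(\pi_ke^x-x\delta)\}.$$
For $0<\pi_k<\delta$, take $e^x=\delta/\pi_k$ to obtain the second bound. The other cases are trivial. □

### Proof of Corollary 1

With bounded distances, $\Lambda_k(u)$, $\nu_k$ and $M_k(u)$ are uniformly bounded, so $\Delta_k(u)\le Cu$. Take $u=2\lfloor cmn^{-\kappa}\rfloor$ with $c$ small. Then $u\to\infty$, and for large $n$ Theorem 1 gives $\pi_k\le e^{-u/2}$. By (2.3), $P(k\notin\hat{\mathcal A}_n)\le\exp(-c'n^{1-\kappa})$, and a union bound applies.

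The biased estimator is the V-statistic with the same bounded kernel. It differs from $\hat\rho_{k;m}$ by at most $C/m$, which amounts to a bounded change of $\tau_k$. □

### Proof of Proposition 1

Put $\varrho=(m+R)/n$, so that $(r+1)\varrho=1-2\epsilon$. Obtain $w=(w_1,\ldots,w_n)$ from the data by keeping each $z_i$ independently with probability $\varrho$, and replacing it otherwise by a symbol $*$. Let $w^{-J}$ denote $w$ with the entries in $J$ replaced by $*$. For a function $F$ of $w$, write $TF=E\{F(w)\mid z_1,\ldots,z_n\}$. We use the notation $\|\cdot\|_u$ also for nonzero $u<1$.

**Lemma 2.** *Let $F$ be positive and bounded away from $0$ and $\infty$. If $F(w)\le e^\epsilon F(w^{-\{i\}})$ for all $w$ and $i$, then $\|TF\|_{-r}\ge\|F\|_\epsilon$.*

*Proof.* First consider one coordinate. Normalize $F(*)=1$, so that $x=F(z)\in(0,e^\epsilon]$ and $TF=1-\varrho+\varrho x$. We claim that
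$$(1-\varrho+\varrho x)^{-r}\le1-r\varrho(x^\epsilon-1)/\epsilon .\tag{A.7}$$
The right side minus the left side vanishes at $x=1$. Its derivative is
$$r\varrho\{(1-\varrho+\varrho x)^{-r-1}-x^{\epsilon-1}\}.$$
For $x\le1$, the inequality of arithmetic and geometric means gives $(1-\varrho+\varrho x)^{r+1}\ge x^{1-2\epsilon}\ge x^{1-\epsilon}$. So the derivative is nonpositive there. For $1\le x\le e^\epsilon$,
$$(r+1)\log(1-\varrho+\varrho x)\le(1-2\epsilon)(x-1)\le(1-2\epsilon)e^\epsilon\log x\le(1-\epsilon)\log x .$$
So the derivative is nonnegative there, and (A.7) follows.

With $y=\varrho(Ex^\epsilon-1)/\epsilon$, inequality (A.7) gives $E(TF)^{-r}\le1-ry\le e^{-ry}$. Therefore
$$\|TF\|_{-r}\ge e^y\ge(1+\epsilon y)^{1/\epsilon}=\|F\|_\epsilon .$$

For $n$ coordinates we use the usual tensorization argument. Let $T'$ average over the erasures in the first $n-1$ coordinates. For fixed $z_1,\ldots,z_{n-1}$, the function $w_n\mapsto T'F$ satisfies the hypothesis. Subscripts below indicate the variable of integration. The one-coordinate case, followed by the reverse Minkowski inequality, gives
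$$\|TF\|_{-r;z_n}\ge\|T'F\|_{\epsilon;w_n}\ge T'\|F\|_{\epsilon;w_n}.$$
The function $\|F\|_{\epsilon;w_n}$ of $(w_1,\ldots,w_{n-1})$ again satisfies the hypothesis. Take $\|\cdot\|_{-r}$ over $z_1,\ldots,z_{n-1}$ and apply induction. □

Let $I(w)$ be the set of retained positions. Let $g(w)$ be the proportion of $m$-subsets of $I(w)$ that do not vote, with $g(w)=0$ if $|I(w)|<m$. Define
$$F(w)=\min_{J\subset I(w)}e^{\epsilon|J|}\{\delta+g(w^{-J})\}.$$
Then $\delta\le F\le1+\delta$, and $F$ satisfies the hypothesis of Lemma 2. Given $|I(w)|\ge m$, a uniform $m$-subset of $I(w)$ is a uniform $m$-subset of $\{1,\ldots,n\}$. Taking $J=\emptyset$ therefore shows that
$$TF\le\delta+1-V_{n;m}.\tag{A.8}$$

Suppose that $|I(w)|\ge m+R$. Let $f(w)$ be the proportion of $(m+R)$-subsets of $I(w)$ that contain no voting $m$-subset. We show that $F(w)\ge f(w)$.

- If $|J|>R$, then $e^{\epsilon|J|}\delta\ge1\ge f(w)$.
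- If $|J|\le R$, draw a uniform $(m+R)$-subset $I'$ of $I(w)$, and then a uniform $m$-subset of $I'\setminus J$. By symmetry, the result is uniform among the $m$-subsets of $I(w)\setminus J$. It does not vote when $I'$ is counted by $f$. Hence $g(w^{-J})\ge f(w)$.

The binomial variable $|I(w)|$ has integer mean $m+R$, which is then also its median (Kaas and Buhrman, 1980). Since $f^\epsilon\ge f$,
$$EF^\epsilon\ge\beta\,P\{|I(w)|\ge m+R\}\ge\beta/2 .$$
By (A.8), Markov's inequality and Lemma 2,
$$P(V_{n;m}\ge1-\delta)\le P(TF\le2\delta)\le(2\delta)^r\|F\|_\epsilon^{-r}\le\{2\delta(2/\beta)^{1/\epsilon}\}^r.\qquad\square$$

### Proof of Theorem 2

Raising a critical value only removes votes, so we may take $\tau_k=0$.

**Lemma 3.** *Under (B1), there are $c',\beta_0>0$ depending only on $(q,K)$ such that, for $k\in\mathcal I$, $m\ge4$ and $R\le c'm^{(q-2)/(2q-2)}$, we have $P(V^k_{m+R;m}=0)\ge\beta_0$.*

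*Proof.* Constants in this proof depend on $(q,K)$. Put $N=m+R$. For a four-element set $Q$, let $H_Q$ be the average of $\langle W_e,W_f\rangle$ over the splittings of $Q$ into two pairs. By (A.4) and independence, $\|H_Q\|_q\le Cs$. Since $\mu=0$, the conditional mean of $H_Q$ given any one observation is zero.

We first show that the full statistic is negative, with a margin, with probability bounded below. Let $Z=N\hat\rho_N/s$, which has mean zero. Applying (A.2) twice to $\langle S,S'\rangle$ gives $\|Z\|_q\le C$.

Put $A=\sum_{i<j}a_{ij}a^0_{ij}$. Kernels evaluated at different pairs are uncorrelated, so $EA^2=\binom N2s^2$. In (A.4), each of the four cross pairs contributes $s^2/4$ to the covariance with $A$. Hence $E(\hat\rho_NA)=s^2$, and the Cauchy–Schwarz inequality gives $\|Z\|_2\ge1$.

Hölder's inequality between $L_1$ and $L_q$ now bounds $E|Z|$ below. Since $EZ=0$, we obtain $E\max(-Z,0)\ge2c_2$ for some $c_2>0$. The Cauchy–Schwarz inequality then gives, for some $\beta_0>0$,
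$$P(Z\le-c_2)\ge c_2^2/EZ^2\ge2\beta_0 .\tag{A.9}$$

Next we control the effect of deleting a set $J$ of $R$ observations. For $|I|\le4$, put $T_I=\sum_{Q\supset I}H_Q$. By inclusion and exclusion,
$$\sum_{Q\cap J=\emptyset}H_Q=T_\emptyset+\sum_{j=1}^4(-1)^j\sum_{I\subset J,\,|I|=j}T_I .\tag{A.10}$$
Given $z_i$, the sum $T_{\{i\}}$ is $\binom{N-1}3$ times a centered U-statistic of order three. So $\|T_{\{i\}}\|_q\le CN^{5/2}s$ by (A.2). For $|I|=j\ge2$, the triangle inequality gives $\|T_I\|_q\le CN^{4-j}s$.

Put $\omega=N^{1/2}(R/N)^{1-1/q}$. By Hölder's inequality,
$$E\max_{|J|=R}\sum_{I\subset J,\,|I|=j}|T_I|\le R^{j(1-1/q)}N^{j/q}\max_{|I|=j}\|T_I\|_q\le\begin{cases}CN^3s\,\omega,&j=1,\\ CN^3s\,\omega^2,&j\ge2.\end{cases}$$
The assumption on $R$ gives $\omega\le(c')^{1-1/q}$.

On the event in (A.9), $T_\emptyset=\binom N4\hat\rho_N\le-c_2N^3s/256$. If $c'$ is small, Markov's inequality shows that, outside an event of probability $\beta_0$, the remaining terms in (A.10) total at most $c_2N^3s/256$ for every $J$. With probability at least $\beta_0$, therefore, every sub-sample of size $m$ has $\hat\rho_m\le0$. □

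Put $\epsilon'=\epsilon(1-c_0)/6$ and $R=\lceil\log(1/\delta)/\epsilon'\rceil$. If $L_0\ge1$ and $c$ is small, then $R$ satisfies the condition of Lemma 3 and $R\le\epsilon'm$. Apply Proposition 1 with $\epsilon'$ in place of $\epsilon$. Since $n\le(n-m)/(1-c_0)$,
$$r\ge(1-3\epsilon')\frac nm-1\ge\Big(1-\frac\epsilon2\Big)\frac{n-m}m>0 .$$
If $L_0$ is large, then $2\delta(2/\beta_0)^{1/\epsilon'}\le\delta^{1-\epsilon/2}$. The theorem follows from $(1-\epsilon/2)^2\ge1-\epsilon$. □

### Proof of Theorem 3

Choose $\epsilon$ so that $b':=(1-\epsilon)b(1-c_0)/c_0>1$. For large $n$, Theorem 2 applies and gives $P(\hat{\mathcal A}_n\not\subset\mathcal A)\le p^{1-b'}\to0$.

For $k\in\mathcal A$, take $u=2\lceil(b+2)t\rceil$, which lies in $[4,m/4]$ for large $n$. By (B2) and (2.1), $M_k(u)\le Cu^\zeta s_k$. If $u\ge\log m$, then $m^{1/u}\le e$. If $4\le u<\log m$, then $u^{\zeta+3/2}m^{1/u-1/2}\le C$. Rescaling $v$ in the definition of $\Lambda_k$ gives $\Lambda_k(u)\le(u/t)^{1/2}\Lambda_k(t)$.

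Thus $\Delta_k(u)$ is at most a constant times the expression in braces in (2.4). For large $C_0$, we have $\tau_k\le m\rho_k/2$, and (2.2) gives $\pi_k\le e^{-u/2}\le p^{-b-2}$. By (2.3), $P(\mathcal A\not\subset\hat{\mathcal A}_n)\le1/p$.

For the rule with $B$ random sub-samples in Section 2.1, an active predictor is missed with probability at most $B\pi_k=o(1/p)$. An inactive one is kept with probability at most $P(V^k_{n;m}>\theta)+\theta^B\le p^{-b'}+p^{-2}$. □

### Proof of Theorem 4

Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^4c_0/(1-c_0)>b$, and put $x_0=(1-\epsilon)(2t/n)^{1/2}$. The products $X_{ki}Y_i$ are independent uniform signs. By Cramér's moderate deviation theorem, their mean over $i$ exceeds $x_0$ with probability $p^{-(1-\epsilon)^2+o(1)}$. With probability tending to one, this happens for some $k$. By Hoeffding's inequality, we may also assume that the sample means of $Y$ and of all predictors are at most $2(t/n)^{1/2}$ in absolute value.

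Fix such data and such a $k$. For numbers in $[-1,1]$, Serfling (1974) shows that the proportion of sub-samples whose mean differs from the full mean by at least $x$ is at most
$$2\exp\Big[-\frac{mx^2}{2\{1-(m-1)/n\}}\Big].$$
Apply this to the products with $x=(1-\epsilon)x_0$, and to $X_k$ and $Y$ with $x=2(t/n)^{1/2}$. All but a proportion $o(p^{-b})$ of the sub-samples then have a sample covariance of at least $\epsilon x_0-16t/n\ge\epsilon x_0/2$.

Here $W_{ij}=(X_{ki}-X_{kj})(Y_i-Y_j)/2$, and its average is the unbiased sample covariance. By (A.5), these sub-samples have $m\hat\rho_{k;m}\ge m\epsilon^2x_0^2/4-C\to\infty$. Hence $V^k_{n;m}>\theta$ for large $n$. □

### Proof of (3.1)

We may take $X\sim N(0,\Gamma)$. Put $D=|X-X'|$, $T=\operatorname{tr}\Gamma$ and $F^2=\operatorname{tr}\Gamma^2$. The variable $D^2$ is a weighted sum of independent $\chi^2_1$ variables, with mean $2T$ and variance $8F^2$. Bernstein's inequality gives $\|D^2-2T\|_u\le CuF$. Hence
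$$\|a_k\|_u\le4\|D-\sqrt{2T}\|_u\le CuF/\sqrt T .$$

For the lower bound, note that $\langle X,X'\rangle=(|X+X'|^2-D^2)/4$ is doubly centered and has $L_2$ norm $F$. Also $|X+X'|$ is an independent copy of $D$. Writing $\tilde D$ for such a copy,
$$4F\|a_k\|_2\ge4E(a_k\langle X,X'\rangle)=\operatorname{Cov}(D,D^2)=\frac12E\frac{(D^2-\tilde D^2)^2}{D+\tilde D}\ge\frac{(E|D^2-\tilde D^2|)^2}{4ED}.$$
The variable $D^2-\tilde D^2$ has $L_2$ norm $4F$ and $L_4$ norm at most $CF$. So its $L_1$ norm is at least $cF$. Since $ED\le\sqrt{2T}$, we obtain $\|a_k\|_2\ge cF/\sqrt T$. □

### Proof of Theorem 5

Two observations serve for both Theorems 5 and 6. First, for $Y\in\{-1,1\}$ we may take $\phi_0(y)=y$. With $\Sigma_X$ the covariance of $\phi(X)$, it follows that
$$\langle v,\Sigma v\rangle\le E\langle v,\phi(X)-\phi(X')\rangle^2=2\langle v,\Sigma_Xv\rangle .\tag{A.11}$$

Second, let $P_0$ be the model with no active predictor. Let $P_k$ be a model, or a mixture of models, in which only $k$ is active. Suppose that $E_0(dP_k/dP_0)^2\le p^{h}$ for all $k$. The events $E_k=\{k\in\tilde{\mathcal A},|\tilde{\mathcal A}|\le\sqrt p\}$ satisfy $\sum_kP_0(E_k)\le\sqrt p$. By the Cauchy–Schwarz inequality,
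$$\frac1p\sum_kP_k(E_k)\le p^{h/2-1/4}.\tag{A.12}$$

(i) Take $\phi(x)=(\sqrt{w_j}x_j)_j$, and write $|w|^2=\sum_jw_j^2$. Then $\mu=(\sqrt{w_j}\eta_j)_j$ and $\rho=\sum_jw_j\eta_j^2$. We have $|a_0|=1$ and $a_k=YY'\sum_jw_j\xi_j$, where the $\xi_j$ are independent signs with means $\eta_j^2$. Hence
$$s^2=\rho^2+\sum_jw_j^2(1-\eta_j^4),\qquad\max(\rho,|w|)\le s\le\rho+|w| .$$
Hoeffding's inequality gives $\|a_k\|_u\le\rho+C\sqrt u|w|$. Thus (B1) holds with $q=6$ and (B2) holds with $\zeta=1/2$, for a numerical $K$.

Moreover, $\Sigma_X=\operatorname{diag}\{w_j(1-\eta_j^2)\}+\mu\mu^\top$, so (A.11) gives $\nu\le2(\max_jw_j+\rho)$. Therefore $s\sqrt t+t\nu\le2n\psi+3t\rho$ for $t\ge1$. Since $t=o(n)$, condition (2.5) follows from $\rho\ge C\psi$, and Theorem 3 applies.

(ii) Let $j_0$ index a largest weight. Set
$$n\eta_j^2=x_j+\tfrac t4I(j=j_0),\qquad x_j=\frac{\sqrt t\,w_j}{4|w|}.$$
Then $|\eta_j|\le1$ and $\rho=\psi/4$. Let $P_k$ be the mixture over independent uniform signs of the $\eta_j$. Using $\cosh(x+y)\le e^{x^2/2+y}$ for $y\ge0$,
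$$E_0\Big(\frac{dP_k}{dP_0}\Big)^2=\prod_j\frac{(1+\eta_j^2)^n+(1-\eta_j^2)^n}2\le\prod_j\cosh(n\eta_j^2)\le e^{t/32+t/4}\le p^{1/3}.$$
Apply (A.12) with $h=1/3$. □

### Proof of Theorem 6

(i) Take $\phi(x)=\sqrt2\,I_{[0,x]}\in L^2[0,1]$. Every $X_k$ is marginally uniform. So (B1) holds for every $q$, (B2) holds with $\zeta=0$, and $s_k$ is a numerical constant.

The operator $\Sigma_X$ has kernel $2\{\min(v,v')-vv'\}$ and trace $1/3$. Its eigenfunctions are $\sin(\pi iv)$, with eigenvalues $2/(\pi i)^2$. For the active predictor,
$$\mu(v)=\sqrt2\,\eta\int_v^1\cos(\pi jx)\,dx=-\frac{\sqrt2\,\eta\sin(\pi jv)}{\pi j}.$$
Thus $\rho=\eta^2/(\pi j)^2$. By (A.11), $\nu\le4/(\pi j)^2$ and $\operatorname{tr}\Sigma\le2/3$. Condition (2.6) follows from $n\eta^2\ge C(j^2+t)$, and Theorem 3 applies.

(ii) Here $E_0(dP_k/dP_0)^2=(1+\eta^2/2)^n\le p^{1/4}$. Apply (A.12) with $h=1/4$.

(iii) With $\ell=\lfloor n/4\rfloor$, Hoeffding's representation gives $\operatorname{Var}(\hat\rho_n)\le2\nu\rho/\ell+\operatorname{tr}\Sigma^2/\ell^2$. Hence
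$$n\hat\rho_n=n\rho+O_P(1+\sqrt{n\rho}).\tag{A.13}$$
The active predictor therefore has $n\hat\rho_n\le t/(8\pi^2)+o_P(t)$.

For an inactive $k$, consider the event $G_k=\{n\hat\rho_{k;n}\ge t/(4\pi^2)\}$. Let $P_1$ be the law under which this predictor instead has frequency one and amplitude $\{t/(2n)\}^{1/2}$. Under $P_1$ we have $n\rho=t/(2\pi^2)$, so $P_1(G_k)\to1$ by (A.13). The vector $\mathbf Y$ of responses has the same law under both models. Consequently $P_1(G_k\mid\mathbf Y)\ge1/2$ with probability tending to one.

Given $\mathbf Y$, the likelihood ratio of $P_1$ to the null law has second moment at most $p^{1/4}$. The Cauchy–Schwarz inequality then gives $P(G_k\mid\mathbf Y)\ge p^{-1/4}/4$. The events $G_k$ are conditionally independent. So at least $\sqrt p$ of them occur with probability tending to one.

These predictors exceed the bound for the active one by a factor of $2-o_P(1)$. Passing to the biased estimator changes $n\hat\rho_n$ by $O(1)$. Since $t=o(n)$, Hoeffding's inequality shows that the estimated distance variances of the $X_k$ converge uniformly to one positive constant. The normalization by $Y$ is common to all predictors. The conclusion therefore holds for distance correlation as well. □
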